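# How Far from Optimal is Greedy Search? Tight Bounds for Fixed-Core Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

'Cluster-as-Distribution' (CaD) clustering aims to maximize the total self-similarity of the clusters via a greedy search, which sends each point to its most similar core. A recent analysis bounds the regret of this search by $2n\varepsilon$, where $n$ is the dataset size and $\varepsilon$ is the embedding error of the cores. That bound keeps the cluster embeddings frozen. We determine what can be guaranteed for the self-similarity objective itself, with the Gaussian kernel.

First, even when the cores are exactly the optimal clusters, the greedy search can square the normalized objective, and it can do no worse. Second, we determine the worst-case approximation ratio with these exact cores for every $n$ and every dimension $d$, up to a factor $O(\min\{d,\ln n\}^{1/4})$. The ratio is $\Theta((\ln n)^{d/4})$ in fixed dimension, is an explicit power of $n$ when $d$ is proportional to $\ln n$, and saturates at $\Theta(\sqrt n)$ beyond $d\approx1.21\ln n$. Third, we construct two-cluster instances on which every choice of cores, followed by any number of greedy refinement passes, loses a factor $\Omega(n^{1/4})$.

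## 1 Introduction

CaD clustering [2–5] regards each cluster as a sample from an unknown distribution and represents it by a Kernel Mean Embedding (KME). Its objective is the total self-similarity
$$F(\mathcal C)=\sum_{C\in\mathcal C}\sum_{x\in C}K(\delta(x),\mathcal P_C),$$
where $K$ is a distributional kernel and $\mathcal P_C$ is the empirical distribution of $C$. Kernel-Bounded Clustering (KBC) [2] pursues this objective in a simple way. *It finds a core as a proxy for each optimal cluster, and then assigns every point to the most similar proxy in one pass.*

Zhang, Ting and Chawla [1] recently analyzed this procedure. They bound the embedding error $\varepsilon$ of the cores and show that the greedy assignment has regret at most $2n\varepsilon$. Their regret scores each point against embeddings that are fixed in advance. In $F$, however, a cluster's embedding changes when the cluster gains points. They note that their optimality result is conditional on the cores, and identify core quality as the deciding factor.

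This leaves two questions. (i) If the cores are perfect, how close does the greedy search come to the maximum of $F$? (ii) If perfect cores fall short, can some other choice of cores close the gap?

Our contributions are:

1. **A sharp squaring law.** With exact cores, a normalized optimum $t$ becomes at least $t^2$, and this is best possible for every $t$. The worst-case regret at $\varepsilon=0$ is therefore asymptotically $n/4$.
2. **The approximation ratio in every dimension.** Our main result gives nearly matching upper and lower bounds for all $n$ and $d$. The upper bound rests on a sharp inequality for fractional powers of Gaussian mixtures, and it extends to inexact cores.
3. **A lower bound for all cores.** For two clusters, no core construction can achieve a ratio $o(n^{1/4})$, even by exhaustive search.

All proofs are in Appendix B, and Appendix A lists the notation.

## 2 Related Work and Preliminaries

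### 2.1 'Cluster-as-Distribution' Clustering

Let $\kappa(x,y)=\exp(-\|x-y\|^2/2)$, with feature map $\phi$ into its Reproducing Kernel Hilbert Space. Rescaling the data gives every other bandwidth. A dataset $D$ consists of $n$ points of $\mathbb R^d$, with repetitions allowed.

The KME of a distribution $\rho$ is $\mu_\rho=\int\phi\,d\rho$. We also view it as the function $\mu_\rho(x)=\langle\phi(x),\mu_\rho\rangle=K(\delta(x),\rho)$. For a finite set $S$, we write $\mu_S$ for the KME of the uniform distribution on $S$.

**Definition 1 (CaD objective).** Let $F(\emptyset)=0$ and
$$F(S)=|S|\,\|\mu_S\|^2=\frac1{|S|}\sum_{x,y\in S}\kappa(x,y),\qquad F(\mathcal C)=\sum_{C\in\mathcal C}F(C).$$
Let $(C_1^\star,\dots,C_k^\star)$ maximize $F$ over partitions of $D$ into $k$ nonempty clusters. Write $F^\star$ for its value and $\mu_j=\mu_{C_j^\star}$.

Every nonempty $S$ has $F(S)\ge1$. The quantity $n-F(\mathcal C)=\sum_C\sum_{x\in C}\|\phi(x)-\mu_C\|^2$ is the kernel $k$-means cost [7].

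**Definition 2 (Greedy assignment).** Given disjoint nonempty cores $G_1,\dots,G_k\subseteq D$, each point $x$ is assigned to an index maximizing $\mu_{G_j}(x)$, with ties broken arbitrarily. The result is $\hat{\mathcal C}=(\hat C_1,\dots,\hat C_k)$, with value $\hat F$. The embedding error is $\varepsilon=\max_j\|\mu_{G_j}-\mu_j\|$. The cores are *exact* if $G_j=C_j^\star$ for all $j$.

A *refinement pass* repeats the assignment with the current nonempty clusters as cores, as in [6, Algorithm 1].

When the optimal clusters are the target distributions, the regret bound of [1, Proposition 2] concerns the frozen objective
$$W(\mathcal C)=\sum_j\sum_{x\in C_j}\mu_j(x).$$
It states that $W(\hat{\mathcal C})\ge\max W-2n\varepsilon$. To our knowledge, no earlier result bounds $\hat F$ in terms of $F^\star$.

### 2.2 Average-Similarity Assignment

Joining the group with the best average score also defines Nash stability in fractional hedonic games [8] and individual preference stability in clustering [9]. Bilò et al. [8] obtain a price of stability $\Omega(n)$ from weighted stars, in which weakly attached leaves dilute a valuable coalition. Our lower bounds use the same dilution mechanism. Their model has arbitrary weights, no self-similarity and a free number of groups, and their bound concerns equilibria. Here the weights must come from points in $\mathbb R^d$, and the problem is to find how much dilution this geometry allows.

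The tendency of kernel $k$-means optima to isolate a small dense group, which appears in Lemma 4, is studied by Marin et al. [10]. The largest value of $\|\mu_\nu\|^{-2}$ over distributions $\nu$ on a set is known as its maximum diversity [11]. In that language, Lemma 1 bounds the maximum diversity of a superlevel set of a Gaussian mixture. Lemma 5 is similar in spirit to sign uncertainty principles [12].

## 3 From Embedding Error to Self-Similarity

We begin with the best guarantee that does not depend on the dimension.

**Theorem 1 (Squaring law).**

*(a) For all datasets and cores,*
$$\frac{\hat F}{n}\ge\Big(\max\Big\{\frac{F^\star}{n}-\varepsilon,\,0\Big\}\Big)^2 .$$

*(b) For every $t\in(0,1)$ there is a sequence of instances $(D,k)$ with exact cores such that $F^\star/n\to t$ and $\hat F/n\to t^2$.*

With exact cores, part (a) gives $F^\star-\hat F\le n/4$ and $n-\hat F\le2(n-F^\star)$. By part (b), neither constant can be lowered. **No regret bound of the form $n\,g(\varepsilon)$ with $g(0)=0$ holds for $F$.** The same gap occurs for i.i.d. samples from continuous distributions with disjoint supports (Appendix C.1).

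## 4 Approximation Ratio in Every Dimension

Let $R(n,d)$ be the supremum of $F^\star/\hat F$ with exact cores. The supremum ranges over all datasets of $n$ points in $\mathbb R^d$, all $k$, all optimal partitions and all ways of breaking ties. We show that it is governed by
$$\Lambda(n,d)=\min_{0<a\le1}\ n^{a}\,\big(a(2-a)\big)^{-d/4}\ \ \ge1 .$$

### 4.1 Upper Bound

A cluster is diluted when it attracts many mutually dissimilar points. It can attract a point only where its embedding is not too small. The next lemma limits how dissimilar such points can be.

**Lemma 1 (Fractional powers of a KME).** *Let $\rho$ be a finitely supported distribution on $\mathbb R^d$ with $\mu_\rho\ge\theta>0$ on its support. For every $0<a\le1/2$ and every distribution $\nu$,*
$$\Big(\int\mu_\rho(x)^a\,d\nu(x)\Big)^2\le\frac{\big(a(2-a)\big)^{-d/2}}{\theta}\,\|\mu_\nu\|^2 .$$

Equality holds for $\rho=\delta(0)$, $\theta=1$ and $\nu=\mathcal N(0,\frac{1-a}{a}I)$. This sharpness matters, because an extra factor $C^d$ would change the exponent of $n$ when $d$ is of order $\ln n$.

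Optimality supplies the hypothesis of Lemma 1 for all but the most diffuse clusters. This lets us convert the frozen objective $W$ into $F$.

**Lemma 2 (From $W$ to $F$).** *Let $N\ge n$, and let $\mathcal C$ be an assignment with $\mu_j(x)\ge1/N$ for all $j$ and all $x\in C_j$. For every $\zeta>0$,*
$$W(\mathcal C)\le\zeta F^\star+\max\Big\{2\Lambda(N,d),\ \frac1{2\zeta}\Big\}F(\mathcal C).$$

### 4.2 Lower Bound

For the converse, we surround a dense cluster by as many nearly unrelated points as it can attract.

**Lemma 3 (A sparse halo).** *There is an absolute constant $c_0>0$ with the following property. If $n\ge400$ and $h\le c_0\Lambda(n,d)^2/\sqrt d$ is a positive integer, there is a set $H\subset\mathbb R^d$ of $h$ points such that every $x\in H$ satisfies*
$$4/n\le\kappa(0,x)\le0.1,\qquad\sum_{y\in H}\kappa(x,y)\le1.05 .$$

**Lemma 4 (A dense and a sparse cluster).** *Let $A$ consist of $m\ge3$ copies of the origin. Let $B\neq\emptyset$ satisfy $\kappa(0,x)\le0.1$ and $\sum_{y\in B}\kappa(x,y)\le1.1$ for all $x\in B$. Then $\{A,B\}$ is the unique optimal partition of $A\cup B$ for $k=2$, and $F^\star\ge m+1$.*

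### 4.3 The Ratio

Combining the two directions gives the main result.

**Theorem 2 (Approximation ratio with exact cores).** *There is an absolute constant $c>0$ such that, for all $n$ and $d$,*
$$c\,\min\big\{\sqrt n,\ d^{-1/4}\Lambda(n,d)\big\}\ \le\ R(n,d)\ \le\ \min\big\{\sqrt n,\ 4\Lambda(n,d)\big\}.$$

The lower-bound construction has $k=2$, a unique optimum and no ties. Both of its output clusters are nonempty, and refinement passes leave them unchanged.

To describe the growth of $R$, define
$$\psi(\alpha)=\min_{0<a\le1}\Big[a-\frac\alpha4\ln\big(a(2-a)\big)\Big],\qquad\alpha^\star=\max_{0<a<1/2}\frac{2-4a}{-\ln\big(a(2-a)\big)}\approx1.21 .$$

**Corollary 1 (Three regimes).** *As $n\to\infty$:*

1. ***Fixed dimension.*** *$R(n,d)=\Theta\big((\ln n)^{d/4}\big)$.*
2. ***Logarithmic dimension.*** *If $d/\ln n\to\alpha\in(0,\alpha^\star)$, then $R(n,d)=n^{\psi(\alpha)+o(1)}$, with $0<\psi(\alpha)<1/2$.*
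3. ***Saturation.*** *If $d\ge\alpha\ln n$ for a fixed $\alpha>\alpha^\star$, then $R(n,d)=\Theta(\sqrt n)$.*

The synthetic benchmarks of [1] lie in the plane, where the worst case grows only as $\sqrt{\ln n}$. Logarithmic dimension is already as bad as unlimited dimension.

### 4.4 Inexact Cores

The upper bound extends to cores that cover their clusters. The radius $r$ below plays the same role as the radius in the core bias bound of [1, Lemma 3].

**Proposition 1.** *Suppose that $G_j\subseteq C_j^\star$ and $|G_j|\ge\beta|C_j^\star|$ for all $j$, with $\beta>0$. Suppose also that every data point is within distance $r$ of a core point, and that $n\varepsilon\le F^\star/2$. Then*
$$F^\star\le8\beta^{-2}\,\Lambda\big(ne^{r^2/2}/\beta,\ d\big)\,\hat F .$$

For fixed $d$ and $\beta$, this ratio is $O((\ln n+r^2)^{d/4})$. The condition on $\varepsilon$ alone does not give a polylogarithmic ratio, even on the line (Appendix C.2).

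## 5 A Lower Bound for All Cores

Exact cores need not be the best cores. A method could distort them on purpose to protect a dense cluster. We now construct a dataset on which no distortion helps.

Fix an integer $m\ge1$, and put $b=210m^2$ and $q=2/(b+2)$. Let $A$ consist of $m$ copies of the origin. Let $B$ be the grid of points
$$x_{ij}=\sqrt{\ln(1/q)}\,(e_i+e'_j),\qquad1\le i,j\le b,$$
where $e_1,\dots,e_b,e'_1,\dots,e'_b$ are orthonormal. For cores $G_1,G_2\subseteq A\cup B$, put
$$u=\frac{\mathbf 1_{G_1}}{|G_1|}-\frac{\mathbf 1_{G_2}}{|G_2|},\qquad g=\mu_{G_1}-\mu_{G_2},$$
and write $u(S)=\sum_{x\in S}u(x)$.

Call the pair of cores *degenerate* if there is a $(b/10)\times(b/10)$ subgrid that contains $(G_1\cup G_2)\cap B$, and $g$ vanishes at every point of $B$ outside it.

**Lemma 5 (No small cluster).** *If $u(A)\ge0$ and the pair is not degenerate, then $g>0$ at more than $m^2$ points of $B$.*

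Since $g=(1-q)\,u(A)$ on $A$, a core in a nondegenerate pair can win $A$ only by also winning enough of $B$ to dilute it. A small random perturbation handles the degenerate pairs.

**Theorem 3 (No choice of cores suffices).** *For every $m\ge1$ there is a dataset of $n\le(15m)^4$ distinct points with $F^\star\ge m$ for $k=2$, such that every pair of cores and every way of breaking ties gives $\hat F\le32$.*

A refinement pass is itself a greedy assignment. **The resulting loss of a factor $n^{1/4}/480$ therefore holds for every subsample, every core threshold and every number of refinement passes.**

## 6 Discussion

**Comparison with kernel $k$-means.** The losses above come from the assignment score. Suppose that $x$ is instead assigned to the index maximizing $2\mu_{G_j}(x)-\|\mu_{G_j}\|^2$, which is the kernel $k$-means rule. The weights are still fixed, so the matroid argument of [1] still applies. The standard centroid identity (see, e.g., [14]) shows that the output $\mathcal C'$ satisfies
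$$n-F(\mathcal C')\le\sum_j\sum_{x\in C_j^\star}\|\phi(x)-\mu_{G_j}\|^2\le n-F^\star+n\varepsilon^2 .$$
Theorems 1 and 2 thus measure the cost of omitting the term $\|\mu_{G_j}\|^2$.

**Objective and labels.** Our results concern $F$. They do not contradict the statements proved in [1] about $W$ and label recovery. A lower value of $F$ can also accompany better labels, as the Concentric-Rings experiment in [1] shows.

## 7 Conclusions

The near-optimality of greedy CaD assignment for frozen embeddings does not carry over to the self-similarity objective. With exact cores, the best guarantee is a squaring law, and the approximation ratio grows from $\Theta((\ln n)^{d/4})$ in fixed dimension to $\Theta(\sqrt n)$ in logarithmic dimension. For two clusters, a polynomial loss remains under every choice of cores. Appendix C.3 states the limitations and the remaining gaps.

## Appendix A: Notations

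| Notation | Description |
|---|---|
| $\kappa,\ \phi$ | Gaussian kernel and its feature map |
| $\mu_\rho,\ \mu_S,\ \mu_j$ | KME of a distribution, a finite set, and the optimal cluster $C_j^\star$ |
| $G_j,\ \varepsilon$ | Cores and their embedding error |
| $F^\star,\ \hat F$ | Self-similarity of the optimum and of the greedy output |
| $W$ | Objective with the embeddings $\mu_j$ frozen |
| $R(n,d)$ | Worst-case ratio $F^\star/\hat F$ with exact cores |
| $\Lambda(n,d)$ | $\min_{0<a\le1}n^a(a(2-a))^{-d/4}$ |

Symbols introduced in a proof are local to it.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

**(a)** We use, in order, the definition of $\varepsilon$, the greedy rule, the bound $\|\mu_{G_j}\|\le1$, and Cauchy–Schwarz. Omitting empty clusters,
$$F^\star-n\varepsilon\le\sum_j\sum_{x\in C_j^\star}\mu_{G_j}(x)\le\sum_j|\hat C_j|\,\langle\mu_{\hat C_j},\mu_{G_j}\rangle\le\sum_j|\hat C_j|\,\|\mu_{\hat C_j}\|\le\sqrt{n\hat F}.$$

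**(b)** *Step 1: construction.* Let $s=t+2(1-t)/L$, where the integer $L\ge8$ is large enough that $s^2\le t$. With $2L$ orthonormal vectors $e_j,e'_i$, put
$$p_j=\sqrt{\ln(1/t)}\,e_j,\qquad x_{ij}=p_j+\sqrt{2\ln(1/s)}\,e'_i,\qquad1\le i,j\le L.$$
Let $A_j$ consist of two copies of $p_j$, and let $B_i=\{x_{i1},\dots,x_{iL}\}$. These $k=2L$ sets form a dataset of $n=L^2+2L$ points. For $i\ne i'$ and $j\ne j'$,
$$\kappa(p_j,p_{j'})=\kappa(x_{ij},x_{ij'})=t,\qquad\kappa(p_j,x_{ij})=s,\qquad\kappa(p_{j'},x_{ij})=ts,$$
$$\kappa(x_{ij},x_{i'j})=s^2,\qquad\kappa(x_{ij},x_{i'j'})=ts^2 .$$

*Step 2: these $2L$ sets are optimal.* Let $z=(1+t)/2$ on each $A_j$ and $z=t$ on each $B_i$. Define a matrix indexed by the $n$ data points,
$$E(x,y)=\kappa(x,y)-\frac{z(x)+z(y)}2-(1-t)\,\mathbf 1\{x\text{ and }y\text{ have the same index}\}.$$
Its block on each $A_j$ is $\frac{1-t}2\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$. All other entries are nonpositive, since $s^2\le t$ and $s\le(1+3t)/4$. Hence $\sum_{x,y\in S}E(x,y)\le0$ for every nonempty $S$. Equivalently,
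$$F(S)\le\sum_{x\in S}z(x)+(1-t).$$
Equality holds for each $A_j$ and each $B_i$. Summing over the $k$ parts of any partition proves optimality. Thus $F^\star=2L+L(1+(L-1)t)$, and $F^\star/n\to t$ as $L\to\infty$.

*Step 3: the greedy output.* The copies of $p_j$ stay in $A_j$. The point $x_{ij}$ has score $s$ for $A_j$, score $t+(1-t)/L<s$ for $B_i$, and score at most $\max\{ts,s^2\}<s$ for every other core. The nonempty output clusters are therefore $A_j\cup\{x_{1j},\dots,x_{Lj}\}$, and
$$\frac{\hat F}{n}=\frac{4+4Ls+L+L(L-1)s^2}{(L+2)^2}\to t^2.\qquad\blacksquare$$

### B.2 Proof of Lemma 1

Put $s=1-a/2$, $b=2a\le1$ and $p=(1-b)/b$. Define
$$f(x)=\int e^{-\|x-y\|^2/(2s)}d\rho(y),\qquad q(x)=\int e^{-b\|x-y\|^2/(2s)}d\rho(y),\qquad Z=\int q\,dx=\Big(\frac{\pi s}{a}\Big)^{d/2}.$$

*Step 1: we show that $\int f^{2a}dx\le Z/\theta$.* Fix $y$ in the support of $\rho$. Since $1/s\ge1$, Jensen's inequality gives $f(y)\ge\mu_\rho(y)^{1/s}\ge\theta^{1/s}$.

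Let $w=y'-y$, where $y'$ has distribution $f(y)^{-1}e^{-\|y'-y\|^2/(2s)}d\rho(y')$, and let $v=\mathbb Ew$. For every $z$, the function $w\mapsto\|w\|^2-b\|z-w\|^2$ is convex. By Jensen's inequality again,
$$q(y+z)=f(y)\,\mathbb E\exp\frac{\|w\|^2-b\|z-w\|^2}{2s}\ \ge\ \theta^{1/s}\exp\frac{\|v\|^2-b\|z-v\|^2}{2s}.$$
Since $pb=1-b$, we have the identity
$$\|z\|^2+p\|v\|^2-pb\|z-v\|^2=b\|z+pv\|^2 .$$
Therefore
$$\int e^{-\|z\|^2/(2s)}q(y+z)^{-p}\,dz\le\theta^{-p/s}\int e^{-b\|z+pv\|^2/(2s)}dz=\theta^{-p/s}Z.$$
Averaging over $y\sim\rho$ gives $\int fq^{-p}\,dx\le\theta^{-p/s}Z$. Hölder's inequality now yields
$$\int f^b\,dx=\int(fq^{-p})^b\,q^{1-b}\,dx\le\theta^{-(1-b)/s}Z\le Z/\theta,$$
where the last step uses $\theta\le1$ and $1-b\le s$.

*Step 2: a pointwise majorant of $\mu_\rho^a$.* A Gaussian integral, with $1+a/(2s)=1/s$, gives
$$\int e^{-\|x-w\|^2}\,e^{-a\|w-y\|^2/(2s)}\,dw=(\pi s)^{d/2}\,\kappa(x,y)^a .$$
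The reverse Minkowski inequality [13] states that $\|\sum_if_i\|_{L^a}\ge\sum_i\|f_i\|_{L^a}$ for nonnegative $f_i$ and $0<a<1$. Apply it to the finitely many terms of $f$, with the measure $e^{-\|x-w\|^2}dw$. Raising the result to the power $a$ gives
$$\int e^{-\|x-w\|^2}f(w)^a\,dw\ge(\pi s)^{d/2}\mu_\rho(x)^a .$$

*Step 3: integration against $\nu$.* Let $h(w)=\int e^{-\|x-w\|^2}d\nu(x)$. Then $\int h^2\,dw=(\pi/2)^{d/2}\|\mu_\nu\|^2$. By Step 2, Cauchy–Schwarz and Step 1,
$$(\pi s)^d\Big(\int\mu_\rho^a\,d\nu\Big)^2\le\Big(\int hf^a\,dw\Big)^2\le\Big(\frac\pi2\Big)^{d/2}\|\mu_\nu\|^2\,\frac1\theta\Big(\frac{\pi s}a\Big)^{d/2}.$$
Dividing by $(\pi s)^d$ and using $2as=a(2-a)$ proves the lemma. $\blacksquare$

### B.3 Proof of Lemma 2

Write $\Lambda=\Lambda(N,d)$, $e_j=\|\mu_j\|^2$ and $e_0=\min_je_j$. Then $ne_0\le F^\star$. For each nonempty $C_j$, put $f_j=\|\mu_{C_j}\|^2\ge1/n$. By Cauchy–Schwarz,
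$$W(\mathcal C)\le\sum_j|C_j|\sqrt{e_jf_j}.$$

*Case 1: $e_j<2e_0$.* The AM–GM inequality gives $\sqrt{e_jf_j}\le\zeta e_0+f_j/(2\zeta)$.

*Case 2: $e_j\ge2e_0$.* Every $x\in C_j^\star$ satisfies $\|\phi(x)-\mu_j\|\le\|\phi(x)-\mu_i\|$ for all $i$. Otherwise $C_j^\star$ is not a singleton, and moving $x$ to $C_i^\star$ strictly lowers the kernel $k$-means cost. Choosing $i$ with $e_i=e_0$ gives
$$2\mu_j(x)-e_j\ge2\mu_i(x)-e_0\ge-e_j/2 .$$
Thus $\mu_j\ge e_j/4$ on $C_j^\star$. Apply Lemma 1 with $\rho$ uniform on $C_j^\star$, $\theta=e_j/4$ and $\nu$ uniform on $C_j$. For $0<a\le1/2$, it gives
$$e_j\le4N^{2a}\big(a(2-a)\big)^{-d/2}f_j .$$
This also holds for $1/2<a\le1$, because $e_j\le1\le Nf_j$. Minimizing over $a$ gives $\sqrt{e_jf_j}\le2\Lambda f_j$.

Multiply each bound by $|C_j|$ and sum. Since $\sum_j|C_j|f_j=F(\mathcal C)$ and $ne_0\le F^\star$, the lemma follows. $\blacksquare$

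### B.4 Proof of Lemma 3

*Step 1: a distribution with a small KME norm.* Put $v=2\ln(n/4)/d$. By continuity, there is $a\in(0,1)$ with $\frac{1-a}{a(2-a)}=v$, and then $av\le1/2$. Consider the shell
$$\Sigma=\{x:\ (d-\tfrac12)v\le\|x\|^2\le dv\}.$$
On $\Sigma$ we have $4/n\le\kappa(0,x)\le2/\sqrt n\le0.1$ and
$$e^{-a\|x\|^2/2}\le M:=e^{1/8}(4/n)^a .$$
The $\mathcal N(0,vI)$-measure of $\Sigma$ is $p_d=\Pr(d-\frac12\le\chi_d^2\le d)>0$. Stirling's formula gives $\sqrt d\,p_d\to1/(4\sqrt\pi)$, so $\inf_d\sqrt d\,p_d>0$.

Let $\gamma=\mathcal N(0,\frac{1-a}aI)$. Two Gaussian computations give
$$\mu_\gamma(x)=a^{d/2}e^{-a\|x\|^2/2},\qquad e^{-a\|x\|^2/2}\,d\gamma=(2-a)^{-d/2}\,d\mathcal N(0,vI).$$
The second identity implies $\gamma(\Sigma)\ge(2-a)^{-d/2}p_d/M$. Let $\nu$ be $\gamma$ conditioned on $\Sigma$. Then $\mu_\nu\le\mu_\gamma/\gamma(\Sigma)$ pointwise, so
$$\|\mu_\nu\|^2=\int\mu_\nu\,d\nu\le\frac{M^2\big(a(2-a)\big)^{d/2}}{p_d}\le\frac{21}{p_d\,\Lambda(n,d)^2}=:\eta .$$

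*Step 2: sampling and deletion.* Take $c_0=\inf_d\sqrt d\,p_d/1680$, so that $h\eta\le1/80$. Draw $2h$ independent points from $\nu$. The sum of the off-diagonal entries of their kernel matrix has expectation at most $4h^2\eta$. Fix an outcome where the sum is at most this value. At least $h$ rows then have off-diagonal sum at most $4h\eta\le0.05$. Let $H$ consist of $h$ such points. $\blacksquare$

### B.5 Proof of Lemma 4

We have $F(A)+F(B)\ge m+1$. If a nonempty set $S$ has $p$ points in $A$ and $q$ points in $B$, then
$$F(S)-p\le\frac{p^2+0.2pq+1.1q}{p+q}-p=\frac{q\,(1.1-0.8p)}{p+q}.$$
Call $F(S)-p$ the excess of $S$. It suffices to show that every other partition has total excess below $1$.

Suppose both parts meet $B$. One of them has $p\ge2$, so its excess is at most $-(0.8p-1.1)/(p+1)\le-1/6$. The other has excess at most $1.1$, and the total is below $1$.

Otherwise one part lies inside $A$ and has excess $0$. The other contains $B$ and has $p\ge1$, so its excess is at most $0.3$. $\blacksquare$

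### B.6 Proof of Theorem 2

*Upper bound.* Theorem 1(a) and $\hat F\ge1$ give $F^\star\le\sqrt{n\hat F}\le\sqrt n\,\hat F$.

With exact cores, each point has score at least $1/n$ for its own optimal cluster. Hence $\mu_j\ge1/n$ on $\hat C_j$. The greedy rule also gives $W(\hat{\mathcal C})\ge F^\star$. Lemma 2 with $N=n$ and $\zeta=1/2$ yields $F^\star\le4\Lambda(n,d)\hat F$.

*Lower bound.* Let $h=\lfloor\min\{n/4,\ c_0\Lambda(n,d)^2/\sqrt d\}\rfloor$. If $n<400$ or $h<16$, the minimum in the claimed lower bound is at most an absolute constant. The trivial bound $R\ge1$, obtained with $k=1$, then suffices.

Otherwise, build the dataset from three sets:

- $A$ consists of $m=\lfloor\sqrt h\rfloor$ copies of the origin.
- $H$ is the set of $h$ points from Lemma 3.
- $J$ consists of $n-m-h$ points, placed so that $\kappa(x,y)\le1/(20n)$ for all $x\in J$ and all other data points $y$.

The set $B=H\cup J$ has $|B|\ge n/2$ and satisfies the hypotheses of Lemma 4. The exact cores for $k=2$ are therefore $A$ and $B$.

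The points of $A$ stay in $A$. The points of $J$ stay in $B$, because their score for $B$ is at least $1/n$. For $x\in H$,
$$\mu_A(x)\ge4/n>2.2/n\ge\mu_B(x).$$
The output is thus $(A\cup H,\ J)$. Each point now has score at least $1/n$ for its own cluster and at most $1/(20n)$ for the other, so refinement changes nothing.

Since $\|\sum_{x\in H}\phi(x)\|^2\le1.05h$, the triangle inequality gives
$$\hat F\le\frac{(m+\sqrt{1.05h})^2}{m+h}+1.1<6 .$$
Hence $F^\star/\hat F\ge(m+1)/6\ge\sqrt h/6$, which proves the bound. $\blacksquare$

### B.7 Proof of Corollary 1

**(1)** The function $n^a(2a)^{-d/4}$ is a lower bound for the expression defining $\Lambda$, and it is minimized at $a=d/(4\ln n)$. At this point the two expressions differ by the factor $(1-a/2)^{-d/4}\to1$. Thus $\Lambda(n,d)\sim(2e\ln n/d)^{d/4}$ for fixed $d$, and Theorem 2 applies.

**(2) and (3)** By definition, $\Lambda(n,d)=n^{\psi(d/\ln n)}$. On $(0,\infty)$ the function $\psi$ is positive and concave, hence continuous. The bracket defining $\psi(\alpha)$ exceeds $1/2$ whenever $a\ge1/2$. Comparing it with $1/2$ for $a<1/2$ shows that $\psi(\alpha)<1/2$ for $\alpha<\alpha^\star$, and $\psi(\alpha)>1/2$ for $\alpha>\alpha^\star$.

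Theorem 2 now gives (2), and gives (3) for $d=\lceil\alpha\ln n\rceil$. Since $R(n,d)$ is nondecreasing in $d$ and at most $\sqrt n$, (3) holds for all larger $d$. $\blacksquare$

### B.8 Proof of Proposition 1

The assumptions on $G_j$ give $\mu_j\ge\beta\mu_{G_j}$ pointwise. Every point has score at least $e^{-r^2/2}/n$ for some core. Hence $\mu_j\ge1/N$ on $\hat C_j$, where $N=ne^{r^2/2}/\beta$. As in the proof of Theorem 1(a),
$$W(\hat{\mathcal C})\ge\beta\sum_j\sum_{x\in\hat C_j}\mu_{G_j}(x)\ge\beta(F^\star-n\varepsilon)\ge\beta F^\star/2 .$$
Lemma 2 with $\zeta=\beta/4$ gives $\beta F^\star/4\le2\beta^{-1}\Lambda(N,d)\hat F$. $\blacksquare$

### B.9 Proof of Lemma 5

Write $\omega=u(A)\ge0$ and $u_{ij}=u(x_{ij})$. Let $r_i=\sum_ju_{ij}$ and $c_j=\sum_iu_{ij}$, so that $\sum_ir_i=\sum_jc_j=-\omega$.

The kernel equals $q$ between $A$ and $B$, and also between distinct grid points in a common row or column. It equals $q^2$ between all other pairs of distinct grid points. Since $q/(1-q)=2/b$,
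$$g_{ij}:=\frac{g(x_{ij})}{(1-q)^2}=u_{ij}+\frac2b\,(r_i+c_j+\omega).\tag{1}$$
Let $S=\{(i,j):g_{ij}>0\}$, and assume $|S|\le m^2$. We show that the pair is degenerate.

*Step 1: $G_1\cap B$ is small.* Let $P=\sum_Sg_{ij}$. Summing (1) gives
$$\sum_jg_{ij}=3r_i+2(1-1/b)\,\omega,\qquad\sum_{i,j}g_{ij}=(2b-5)\,\omega\ge0 .$$
The second identity implies $\sum|g_{ij}|\le2P$ and $b\omega\le P$. The first then implies $\sum_i|r_i|\le4P/3$. By symmetry, $\sum_j|c_j|\le4P/3$.

Substituting these bounds into (1) gives
$$\max_{i,j}|g_{ij}-u_{ij}|\le6P/b,\qquad\sum_{i,j}|u_{ij}|\le10P .$$
Since $u_{ij}\le1/|G_1|$, we have $P\le m^2/|G_1|+6Pm^2/b$, and so $P\le2m^2/|G_1|$. The cores are disjoint, so $u=1/|G_1|$ on $G_1$. Therefore
$$|G_1\cap B|\le10P\,|G_1|\le20m^2 .$$

*Step 2: $u$ vanishes outside a subgrid.* The sets $S$ and $G_1\cap B$ together occupy at most $21m^2=b/10$ cells. Choose sets $I$ and $J$ of exactly $b/10$ rows and columns such that $I\times J$ contains these cells. Outside $I\times J$, both $u_{ij}$ and $g_{ij}$ are nonpositive. Define the nonnegative numbers
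$$X=-u(I\times J^c),\qquad Y=-u(I^c\times J),\qquad Z=-u(I^c\times J^c).$$
Then $\sum_{i\in I}r_i=Y+Z-\omega$ and $\sum_{j\notin J}c_j=-(X+Z)$. Summing (1) over $I\times J^c$ gives
$$-X+1.8(Y+Z-\omega)-0.2(X+Z)+0.18\,b\omega\le0 .$$
Summing over $I^c\times J$ gives the same inequality with $X$ and $Y$ exchanged. Adding the two,
$$0.6(X+Y)+3.2Z+(0.36b-3.6)\,\omega\le0 .$$
As $b>10$, this forces $X=Y=Z=\omega=0$. Thus $u_{ij}=0$ outside $I\times J$, and no core point of $B$ lies there.

*Step 3: $g$ vanishes there too.* For $i\notin I$ we have $r_i=0$, and for $j\notin J$ we have $c_j=0$. For $i\in I$ and $j\notin J$, equation (1) reads $2r_i/b=g_{ij}\le0$. Since $\sum_ir_i=0$, all $r_i$ vanish. By symmetry, all $c_j$ vanish. Hence $g_{ij}=u_{ij}=0$ outside $I\times J$. $\blacksquare$

### B.10 Proof of Theorem 3

Start with the dataset $A\cup B$ of Section 5. Its size is $n=b^2+m\le(15m)^4$.

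*Step 1: perturbation.* For each of the $n$ points, draw an independent uniform unit vector $\xi_x\in\mathbb R^2$. Append the two coordinates $\eta\xi_x$ to $x$, where $\eta>0$. The new points are distinct almost surely, and their kernel is
$$\kappa_\eta(x,y)=\kappa(x,y)\,e^{-\eta^2(1-\langle\xi_x,\xi_y\rangle)}\le\kappa(x,y).$$

Fix a degenerate pair of cores and its subgrid. At each of the $M=0.99b^2$ points $x\in B$ outside the subgrid, the new score difference is
$$\eta^2\langle\xi_x,w_x\rangle+O(\eta^4),\qquad w_x=\sum_yu(y)\,\kappa(x,y)\,\xi_y .$$
None of these points is in a core. The vectors $w_x$ depend only on the $\xi_y$ of core points, and they are almost surely nonzero. Conditional on those $\xi_y$, the signs of $\langle\xi_x,w_x\rangle$ are independent and fair. By Hoeffding's inequality, each sign occurs at least $M/4>m^2$ times, except with probability at most $2e^{-M/8}$.

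There are at most $4^b\,3^{\,b^2/100+m}$ degenerate pairs. Since $b=210m^2$,
$$2\cdot4^b\,3^{\,b^2/100+m}\,e^{-0.99b^2/8}<1 .$$
We can therefore fix distinct vectors $\xi_x$ that work for all degenerate pairs.

There are finitely many pairs of cores. Choose $\eta$ small enough that all these signs are realized and that, for every pair, each nonzero value of $g$ on the data keeps its sign. We also require $me^{-2\eta^2}+1\ge m$. The partition $\{A,B\}$ then shows that $F^\star\ge m$.

*Step 2: every output cluster misses $A$ or has more than $m^2$ points.* For a degenerate pair, both clusters are large by Step 1.

For any other pair, exchange the cores if necessary so that $u(A)\ge0$. Lemma 5 shows that the first cluster is large. If $u(A)=0$, the same lemma applies to the second cluster. If $u(A)>0$, then $g>0$ on $A$, so the second cluster misses $A$. All these comparisons are strict, so tie-breaking plays no role.

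*Step 3: the objective.* Before perturbation, each row of the kernel matrix of $B$ sums to $(1+(b-1)q)^2\le9$. By Step 2, each output cluster $C$ satisfies
$$\Big\|\sum_{x\in C}\phi(x)\Big\|\le|C\cap A|+3\sqrt{|C|}\le4\sqrt{|C|}$$
in the unperturbed feature space. Since $\kappa_\eta\le\kappa$, it follows that $F(C)\le16$ on the perturbed data. Hence $\hat F\le32$. $\blacksquare$

## Appendix C: Additional Notes

### C.1 Samples from Continuous Distributions

Fix an instance from Theorem 1(b). Let $\mathcal P_j$ choose a uniform point of $C_j^\star$ and add uniform noise from a ball of radius $\delta$. For small $\delta$, the supports are disjoint, and the strict comparisons in Appendix B.1 hold throughout the balls.

Draw a growing i.i.d. sample from the mixture with weights $|C_j^\star|/n$. Use the whole sample from each $\mathcal P_j$ as its core. The core embeddings converge almost surely to the $\mu_{\mathcal P_j}$. By the law of large numbers, the normalized objectives of the ground truth and of the greedy output converge. As $\delta\to0$, their limits approach $F^\star/n$ and $\hat F/n$. The regret is therefore linear in the sample size, although the embedding error vanishes.

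### C.2 Why Proposition 1 Needs Coverage

On the line, let $A$ consist of $m=\lceil5n^{3/4}\rceil$ copies of $0$, for large $n$. Let $B$ consist of $n-m$ widely spaced positive points, so that Lemma 4 applies. Take $G_1=A$. Let $G_2$ be the last $\lceil\sqrt n\rceil$ points of $B$, moved so far to the right that every other point prefers $G_1$.

Then $\varepsilon\le\|\mu_{G_2}\|+\|\mu_B\|\le2.1\,n^{-1/4}$, so $n\varepsilon\le F^\star/2$. However,
$$\hat F\le\frac{(m+\sqrt{1.1n})^2}{n-\lceil\sqrt n\rceil}+1.1=O(\sqrt n),$$
and the ratio is $\Omega(n^{1/4})$.

### C.3 Limitations and Future Work

All results use the same Gaussian kernel in the objective and in the assignment. Adaptive kernels are not covered. Theorem 3 applies to methods whose last step is a full greedy assignment. It does not apply to methods that freeze labels or evaluate $F$ directly when moving individual points.

Three quantitative gaps remain:

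- The examples in Theorem 1(b) use a growing number of clusters, and half of their output clusters are empty. The sharp curve for exact cores and fixed $k$ is not determined here.
- Theorem 2 leaves a factor $O(d^{1/4})$ when $d$ grows but is below saturation.
- For the best possible cores and $k=2$, the worst-case ratio lies between $\Omega(n^{1/4})$ and $\sqrt n$. We do not know the correct exponent, or its analogue for $k\ge3$.
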